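# ON WAIT-AND-SEE STOCHASTIC LINEAR PROGRAMS: AN ALGORITHM WITH LOG LOG OVERHEAD FOR DENSITIES BOUNDED ABOVE AND BELOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized algorithm that encloses the mean optimal value of a linear program with $k$ random right hand sides, confined to a box, in an interval of length less than $\epsilon$. The interval is always correct. Accuracy is measured relative to the range of the optimal value, and cost is the number of linear programs solved.

For fixed $k$ and a density between fixed positive constants, the expected cost is $O(T\log\log(1/\epsilon))$. Here $T$ is the number of simplices in the smallest concave piecewise linear interpolant of the value function with mean error at most $\epsilon$. Under the same assumptions, for $k\le2$, this is within a factor $O(\log\log(1/\epsilon))$ of the cost of every method that obtains guaranteed bounds from the same kinds of solves, on every instance. For arbitrary distributions the expected cost is $O((L/\epsilon)^{k/2})$, where $L$ is a Lipschitz constant of the value function.

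## Introduction

In a wait-and-see problem the right hand side of a linear program is observed before the decision is taken. A planner comparing two designs needs the average of the resulting optimal values. When the program is large and only a few of its right hand sides are random, a natural measure of effort is the number of times it must be solved.

Patel [1] met this problem in planning the transport of milk between four regions of India. He split the support of the random vector into boxes and applied the inequalities of Jensen and of Edmundson and Madansky [2] in each box. His main result is that the procedure stops after a number of splits bounded independently of the distribution. With $k$ random elements and an $L$-Lipschitz value function, his bound has order $(L/\epsilon)^k$. For later work on bounds and partitions see [3, 4] and the survey [5].

The worst case is now well understood. The approximation theorems of Dudley and of Bronshtein and Ivanov [6, 7] give the order $\epsilon^{-k/2}$. Adaptive methods of the sandwich type attain this order [8, 9], and it is optimal for deterministic integration of convex functions [10]. It says little, however, about a particular program, which may be far easier than the worst one.

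Two earlier works are closest to the question of a particular instance. Daskalakis, Diakonikolas and Yannakakis [11] treat convex curves, which correspond to $k=1$, with maximum error in place of mean error. They show that the chord algorithm exceeds the optimal number of solves by a worst-case factor of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. They also show that every algorithm loses a factor of order at least $\log\log(1/\epsilon)$. In any dimension, Vernicos and Walsh [12, Theorem 17] bound the volume of a ball in the Hilbert geometry of a polytope by its number of flags times a polynomial in the radius. The radius plays the role of $\log(1/\epsilon)$, and the degree of the polynomial is the dimension.

Our main result, Theorem 2, has a single factor $\log\log(1/\epsilon)$ in every fixed dimension. It assumes a density bounded above and below on the box, as holds for the truncated normal variables of [1]. It compares the algorithm with the smallest concave interpolant that could be chosen with full knowledge of the value function. If the interpolant is required to have error at most $\epsilon^2$, the factor becomes a constant.

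Three further results accompany it.

- Theorem 1 shows that the same algorithm has the known optimal worst-case order for every distribution.
- Theorem 3 compares it, under the density assumption, with every method that derives guaranteed bounds from the same kinds of solves.
- Theorem 4 shows that for $k\ge2$ no method confined to solves at specified right hand sides can guarantee a smaller order of overhead.

Besides such solves, our algorithm uses solves in which the random resources are bought at specified prices. These two steps are the familiar tangent and chord steps [8, 9, 11]. Sampling in proportion to the remaining error is borrowed from clustering [13, 14]. The covering and "wet part" estimates in Lemma 1 are simple versions of those of Bárány and Larman [15]. The new ingredient is the counting argument of Lemma 3, with its companion Lemma 4.

## Some results needed for the algorithm

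Let $\tilde e$ have distribution $\mu$ on a box $S\subset\mathbb R^k$. We assume that the following problem has a finite optimum for every $e\in S$.

**Problem (P)**

$$z(e)=\max\{px:\ A_1x\le e,\ A_2x\le b,\ x\ge0\}.$$

For $y\in\mathbb R^k$ we also use a program with the same rows and $k$ additional bounded variables.

**Problem (P$_y$)**

$$\max\{px-y\cdot e:\ A_1x\le e,\ A_2x\le b,\ x\ge0,\ e\in S\}.$$

A *solve* means solving one of these two problems. The next two results are standard.

**Result 1**

The function $z$ is concave, nondecreasing and piecewise linear. The optimal dual prices $\pi$ of the rows $A_1x\le e$ are its supergradients at $e$. Each gives a *tangent* $e'\mapsto z(e)+\pi\cdot(e'-e)$, which lies above $z$. A solution of (P$_y$) gives a maximizer of $z(e)-y\cdot e$ over $S$, and the value of $z$ there.

**Result 2**

On a convex body in $\mathbb R^n$, the mean of a nonnegative concave function is at least $1/(n+1)$ times its maximum. A closed halfspace containing the centroid of a convex body contains more than one third of its volume (Grünbaum [16]).

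We rescale so that $S=[0,1]^k$, $z(0,\dots,0)=0$ and $z(1,\dots,1)=1$. (If these two values coincide, $z$ is constant on $S$.) Throughout, $0<\epsilon\le1/2$ and logarithms are to base 2. We write $|\cdot|$ for the volume of a set and $\|\cdot\|$ for the Euclidean norm.

A *model* is a concave function $g$ that is affine on each simplex of a triangulation of $S$ and agrees with $z$ at its vertices. Thus $0\le g\le z$. Define

$$T(\delta)=\text{the least number of $k$-simplices of a model with } E\big(z(\tilde e)-g(\tilde e)\big)\le\delta .$$

Since $z$ is itself a model, $T(\delta)\le T(0)<\infty$.

For Lemmas 2 to 4, fix $\kappa\ge1$, a number $0<\delta\le\epsilon$, and a model $g$ with $T$ simplices such that

$$\int_S(z-g)\,de\le\kappa\delta. \tag{1}$$

The letters $c,C$ denote positive constants depending only on $k$ and $\kappa$. Put

$$\rho=\log\frac{2\epsilon}{\delta},\qquad \Lambda=\log\Big(2+\frac{\log(1/\delta)}{\rho}\Big).$$

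An interval $[c\rho,\ C\log(1/\delta)]$ contains $O(\Lambda)$ powers of two.

Let $d=k+1$, and consider the convex bodies

$$K=\{(e,t):e\in S,\ -1\le t\le z(e)\},\qquad Q=\{(e,t):e\in S,\ -1\le t\le g(e)\}.$$

For $h\ne0$ in $\mathbb R^d$, the *slack* of a point $\xi\in K$ is
$$s_h(\xi)=\max_{\xi'\in K}h\cdot\xi'-h\cdot\xi.$$
A *cap* is a set
$$D=D(h,\sigma)=\{\xi\in K:s_h(\xi)\le\sigma\},\qquad \sigma>0.$$
An *apex* of this cap is a point of $K$ with slack zero. For $t\ge1$ we write $D^t=D(h,t\sigma)$.

**Lemma 1**

(a) For caps $D,B$ and $t\ge1$ we have $|D^t|\le t^d|D|$. If $D\subset B$, then $D^t\subset B^t$.

(b) Let $B'\subset B$ be convex bodies with $|B'|\ge\theta|B|$. If $\varphi$ is affine and nonnegative on $B$, then $\max_B\varphi\le(d/\theta)\max_{B'}\varphi$.

(c) For a convex body $B$ and $\theta>0$, there is a set of volume at most $3d\,\theta^{1/d}|B|$ that contains $B\cap H$ for every closed halfspace $H$ with $|B\cap H|\le\theta|B|$.

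(d) Every finite family of caps has a subfamily with two properties. The sum of its volumes is at most $2^d$ times the volume of the union of the family. Every cap of the family lies in $B^{2(d+1)}$ for some $B$ in the subfamily.

**Proof**

(a) Let $q$ be an apex of $D$. Every $\xi\in D^t$ has the form $q+t(\xi'-q)$ with $\xi'\in D$. This gives the volume bound. If $s$ is the slack defining $B$, then $s(\xi)=ts(\xi')-(t-1)s(q)\le ts(\xi')$, which gives the inclusion.

(b) We may suppose that $\varphi$ has a gradient of length one. Let its range on $B$ be $[\alpha,\beta]$, and put $\gamma=\max_{B'}\varphi$. Let $A$ be the largest area of a section of $B$ on which $\varphi$ is constant. The cones over this section give $|B|\ge A(\beta-\alpha)/d$, while $|B'|\le A(\gamma-\alpha)$. Since $\alpha\ge0$,
$$\theta/d\le(\gamma-\alpha)/(\beta-\alpha)\le\gamma/\beta.$$

(c) Put $u=3\theta^{1/d}$. If $u\ge1$, take $B$ itself. Otherwise let $o$ be the centroid of $B$. For $\xi\in B$, the point $uo+(1-u)\xi$ is the centroid of $uB+(1-u)\xi\subset B$. By Result 2, a halfspace containing this point meets $B$ in volume greater than $u^d|B|/3\ge\theta|B|$. Hence $B\setminus(uo+(1-u)B)$ has the required property. Its volume is at most $du|B|$.

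(d) Let the *core* of a cap be its copy contracted by one half about its centroid. Choose a maximal subfamily with disjoint cores. The volume bound follows at once.

The core of any cap $D$ of the family meets some chosen $B=D(h,\sigma)$. By Result 2, $s_h\ge\max_Ds_h/(2(d+1))$ on that core. Therefore $\max_Ds_h\le2(d+1)\sigma$. (Q.E.D.)

**Lemma 2**

The space $\mathbb R^d$ is covered by at most $CT$ cones with the following property. Each is generated by unit vectors $n_1,\dots,n_d$ whose linear functions are all maximized over $Q$ at a common vertex $v$.

**Proof**

For each nonempty proper face of $Q$, choose a unit vector in the relative interior of its normal cone. A *flag* is a sequence of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_i=i$. The vectors of a flag generate a cone with the stated property, with $v=F_0$. These cones form a barycentric subdivision of the normal fan, so they cover $\mathbb R^d$.

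It remains to count flags. The triangulation of $S$ subdivides the boundary of $Q$ into $T$ top simplices, $T$ bottom simplices and at most $(k+1)T$ side prisms. This subdivision has at most $CT$ flags. Given a flag of $Q$, choose successively faces $G_0\subset G_1\subset\cdots$ of the subdivision with $G_i\subset F_i$ and $\dim G_i=i$. Then $F_i$ is the smallest face of $Q$ containing $G_i$. Different flags of $Q$ therefore give different flags of the subdivision. (Q.E.D.)

Call a sequence of caps $D(h_i,\sigma_i)$, with chosen apexes $q_i$, a *chain* if

$$s_{h_j}(q_i)\ge\sigma_j\qquad\text{whenever } i<j. \tag{2}$$

**Lemma 3**

There is a set $X_1$ with $|X_1|\le\epsilon/(4\kappa)$ such that, in every chain, at most $CT\Lambda$ caps are not contained in $X_1$.

**Proof**

*Reference caps.* For each cone of Lemma 2 and $a=1,\dots,d$, put
$$w_a=s_{n_a}(v)+\delta,\qquad \varphi_a=s_{n_a}/w_a .$$
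Then $\varphi_a(v)\le1$, and $0\le\varphi_a\le C/\delta$ on $K$.

A point of the cap $D(n_a,w_a)$ satisfies $n_a\cdot\xi\ge n_a\cdot v-\delta$. It therefore lies outside $Q$ or within distance $\delta$ of the boundary of $Q$. The surface area of $Q$ is at most $C$. By (1), the union of all these caps has volume at most $C\delta$.

Apply Lemma 1(d) to these caps and expand the chosen ones by the factor $4d(d+1)$. By Lemma 1(a) we obtain a family $\mathcal B$ of at most $CT$ caps with

$$\sum_{B\in\mathcal B}|B|\le C_1\delta, \tag{3}$$

such that each cap $\{\xi\in K:\varphi_a(\xi)\le2d\}$ lies in a member of $\mathcal B$. Fix one such member for each cone and each $a$.

*The set $X_1$.* Fix an integer $m_0$, depending only on $k$ and $\kappa$, such that
$$2^{m_0}\ge48d\kappa C_1,\qquad 2^{m_0/4}\ge2d .$$
For every $B\in\mathcal B$ and every $t=2^m$ with integer $m\ge m_0$, put the following into $X_1$:

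(i) the set given by Lemma 1(c) for the body $B^t$ and $\theta=t^{-d(d+1)}$;

(ii) all of $B^t$, if $C_1\delta t^d\le\epsilon/(8\kappa)$.

A set of type (i) has volume at most $3d\,t^{-(d+1)}t^d|B|=3d|B|/t$. Summing over $m$ and $B$ gives at most $6d\,2^{-m_0}C_1\delta\le\epsilon/(8\kappa)$. For each $B$ the sets of type (ii) are nested. By (3) and Lemma 1(a), their union over all $B$ has volume at most $\epsilon/(8\kappa)$. Hence $|X_1|\le\epsilon/(4\kappa)$.

*Locating a cap of the chain.* Let $D=D(h,\sigma)$ be a cap of the chain, with apex $q$. Choose a cone containing $h$. Multiplying $h$ and $\sigma$ by a common positive number, we may write
$$h=\sum_a\nu_a\frac{n_a}{w_a},\qquad \nu_a\ge0,\qquad\sum_a\nu_a=1.$$

Put $\psi=\sum_a\nu_a\varphi_a$. The difference $\psi-s_h$ is constant. Its value is $\psi(q)=\min_K\psi$, which lies between $0$ and $\psi(v)\le1$. Thus

$$s_h\le\psi\le s_h+1,\qquad\psi(q)\le1. \tag{4}$$

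Choose $a$ with $\nu_a\ge1/d$, and let $B$ be the member of $\mathcal B$ fixed for this cone and index. By (4), $\varphi_a\le2d$ on $D(h,1)$. Hence $q\in D(h,1)\subset B$.

Let $m$ be the least integer $m\ge m_0$ with $\sigma\le2^m$, and put $t=2^m$. By Lemma 1(a), $D\subset B^t$. In particular, $D$ is the intersection of $B^t$ with a halfspace.

From now on consider only caps $D\not\subset X_1$, and disregard the first cap of the chain. By (i), $|D|>t^{-d(d+1)}|B^t|$. Lemma 1(b) gives

$$\max_Bs_h\le d\,t^{d(d+1)}\sigma. \tag{5}$$

*Caps with $m=m_0$.* Fix $B$. The affine functions, with the maximum norm on $B$, form a normed space of dimension $d+1$. By (5), the functions $s_h/\sigma$ have norm at most $C$. By (2), any two of them differ by at least 1 at the apex of the earlier cap, which lies in $B$. So there are at most $C$ such caps for each $B$, and at most $CT$ altogether.

*Caps with $m>m_0$.* Here $\sigma>2^{m-1}$. By (2) and (4), $\sigma\le\max_K\psi\le C/\delta$, so $m\le C\log(1/\delta)$. By (ii), $dm\ge\rho-C$. Since $m\ge1$, it follows that $m\ge c\rho$.

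Let $R$ be the power of two with $R\le m<2R$. It has $O(\Lambda)$ possible values, and $R>m_0/2$. For each $a$ define
$$M_a=\max_B\varphi_a>0,\qquad u_a=\log\max\{1,\nu_aM_a\}.$$
By (4) and (5), $\nu_aM_a\le1+d\,t^{d(d+1)+1}$. Therefore $0\le u_a\le CR$.

Classify the caps by their cone, by $B$, by $R$, and by the $d$ integers $\lfloor2u_a/R\rfloor$. For a given cone there are at most $d$ choices of $B$. Each of the integers has at most $C$ values. There are consequently at most $CT\Lambda$ classes.

Suppose that $D$ and a later cap $D'$ belong to the same class, and mark the quantities of $D'$ with primes. Since $q\in B$, we have $\varphi_a(q)\le M_a$. By (4), also $\nu_a\varphi_a(q)\le1$. Hence $\varphi_a(q)\le M_a2^{-u_a}$, and
$$s_{h'}(q)\le\sum_a\nu'_a\varphi_a(q)\le\sum_a2^{u'_a-u_a}\le d\,2^{R/2}\le2^{R-1}<\sigma'.$$
This contradicts (2). Each class therefore contains at most one cap. (Q.E.D.)

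The next lemma does the same for points above the graph of $z$.

**Lemma 4**

There is a set $X_2$ with $|X_2|\le\epsilon/(4\kappa)$ and the following property. Let $(e_i,t_i)$ be points with $e_i\in S$ and $z(e_i)<t_i\le1$. Let $\ell_i$ be a tangent at $e_i$, and suppose that $t_j\le\ell_i(e_j)$ whenever $i<j$. Then at most $CT\Lambda$ of the points lie outside $X_2$.

**Proof**

For each simplex $\Delta$ of the model put $\eta_\Delta=\delta+\max_\Delta(z-g)$. By Result 2 and (1),
$$\sum_\Delta\eta_\Delta|\Delta|\le C\delta.$$
For $e$ in the interior of $\Delta$, let $\lambda_0(e),\dots,\lambda_k(e)$ be its barycentric coordinates. Define $r(e)$ by
$$2^{r(e)}=c_0\,\frac\epsilon\delta\,\big(\min_a\lambda_a(e)\big)^{-1/2},$$
where $0<c_0<1$ is a constant to be chosen.

Let $X_2$ consist of the points with $z(e)<t\le z(e)+2^{r(e)}\eta_\Delta$, together with the null set of points lying over boundaries of simplices. Since $\int_\Delta\lambda_a^{-1/2}\le C|\Delta|$, we have $|X_2|\le Cc_0\epsilon$. Choose $c_0$ to make this at most $\epsilon/(4\kappa)$.

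Let $e,e'$ be interior points of $\Delta$ whose corresponding barycentric coordinates differ by factors of at most $\Gamma$. Let $\ell$ be a tangent at $e$. The function $\ell-g$ is affine and nonnegative on $\Delta$, so
$$(\ell-g)(e')\le\Gamma\,(z-g)(e).$$
A tangent at $e'$ gives in the same way $(z-g)(e)\le\Gamma\,(z-g)(e')$. Therefore

$$\ell(e')-z(e')\le(\Gamma-\Gamma^{-1})\,\eta_\Delta. \tag{6}$$

For a point of the sequence outside $X_2$, write $r=r(e)$. The definitions, together with $t\le1$ and $\delta\le\epsilon$, give
$$\rho-C\le r<\log(1/\delta),\qquad 2^r\ge c_0,\qquad\lambda_a(e)\ge c_0^2\,4^{-r}.$$

If $r\le1$, take $\Gamma=1+c_0/2$. If $r>1$, take $\Gamma=2^R$, where $R$ is the power of two with $R\le r<2R$. In the second case $r\ge c\rho$, so there are $O(\Lambda)$ possible values of $\Gamma$. In both cases $\Gamma-\Gamma^{-1}\le2^r$, and each integer $\lfloor\log(1/\lambda_a(e))/\log\Gamma\rfloor$ lies between $0$ and $C$.

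Classify the points by $\Delta$, by $\Gamma$, and by these $k+1$ integers. There are at most $CT\Lambda$ classes. If two points shared a class, (6) would place the later one in $X_2$. (Q.E.D.)

The last lemma is a form of the classical packing argument behind [6, 7].

**Lemma 5**

Let $z$ be $L$-Lipschitz on $S$. Suppose that $e_i$ maximizes $z(e)-y_i\cdot e$ over $S$, and that
$$(y_i-y_j)\cdot(e_j-e_i)\ge\epsilon/4\qquad(i\ne j).$$
Then there are at most $C_k(L/\epsilon)^{k/2}$ pairs $(e_i,y_i)$, where $C_k$ depends only on $k$.

**Proof**

Consider the points $e_i$ in the relative interior of one of the $3^k$ faces of $S$. A vertex holds at most one of them. For any other face, delete from $e_i$ and $y_i$ the coordinates that are fixed on it. The displayed inequality is unchanged, and now $\|y_i\|\le L$.

The vectors $Le_i-y_i$ lie in a ball of radius $(\sqrt k+1)L$. Since $\|\alpha+\beta\|^2\ge4\,\alpha\cdot\beta$, their mutual distances are at least $\sqrt{L\epsilon}$. Their number is therefore at most $\big(1+2(\sqrt k+1)\sqrt{L/\epsilon}\big)^k$. Our scaling gives $L\ge k^{-1/2}$, and the bound follows. (Q.E.D.)

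## Algorithm

The algorithm keeps a finite set $V\subset S$ on which $z$ is known, and an upper function $\overline z$. The lower function $\underline z$ is the smallest concave function on $S$ that agrees with $z$ on $V$.

**Step 0.** Solve (P) at the $2^k$ corners of $S$. Let $V$ be the set of corners, and let $\overline z=1$.

**Step 1.** Compute $LB=E\,\underline z(\tilde e)$ and $UB=E\,\overline z(\tilde e)$. If $UB-LB<\epsilon$, report $[LB,UB]$ and stop.

**Step 2.** Draw $e$ from the distribution $(\overline z-\underline z)\,d\mu/(UB-LB)$. Let $\ell$ be an affine piece of $\underline z$ with $\ell(e)=\underline z(e)$, and let $y$ be its slope.

**Step 3.** Solve (P) at $e$. Replace $\overline z$ by its minimum with the tangent obtained.

**Step 4.** Solve (P$_y$), obtaining a maximizer $e'$. Add $e$ and $e'$ to $V$, and return to Step 1.

At all times $\underline z\le z\le\overline z$, so the reported interval is always correct. A run of $n$ iterations uses $2^k+2n$ solves. Any optimal solutions may be used, and the algorithm needs no knowledge of $T$, $L$ or $\kappa$.

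Steps 1 and 2 involve only $\mu$ and known piecewise linear functions of $k$ variables. We assume that they are carried out exactly, and we do not count their cost.

## Proof of Convergence and Bounds on the Number of Iterations

For the analysis, attach to each draw $e$ a height $t$, uniform between the current values $\underline z(e)$ and $\overline z(e)$. Call $(e,t)$ the *sample* of that iteration. Let $\omega$ be the product of $\mu$ with Lebesgue measure on the line. The sample is distributed according to $\omega$, conditioned on the region between the two functions. This region has measure $UB-LB\ge\epsilon$.

**Lemma 6**

Let $X$ be a fixed set with $\omega(X)\le\epsilon/2$. Suppose that in every run at most $J$ samples lie outside $X$. Then the number $n$ of iterations satisfies $E(n)\le2J$. In particular, the algorithm stops with probability one.

**Proof**

Given the past, each sample lies outside $X$ with probability at least $1/2$. Hence
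$$E(n)=\sum_{i\ge1}\Pr(n\ge i)\le2\sum_{i\ge1}\Pr(n\ge i\text{ and sample }i\text{ is outside }X)\le2J.$$
(Q.E.D.)

**Theorem 1**

Let $z$ be $L$-Lipschitz on $S$. For every distribution $\mu$ on $S$, the expected number of iterations is at most $C_k(L/\epsilon)^{k/2}$, where $C_k$ depends only on $k$.

**Proof**

Take $X=\{(e,t):|t-z(e)|\le\epsilon/4\}$, so that $\omega(X)=\epsilon/2$.

Suppose that samples $i<j$ both lie above $X$, and let $\pi_i,\pi_j$ be the prices found in Step 3. Sample $j$ lies below the tangent at $e_i$, and the tangent at $e_j$ lies above $z$. Thus
$$z(e_i)+\pi_i\cdot(e_j-e_i)\ge z(e_j)+\epsilon/4,\qquad z(e_j)+\pi_j\cdot(e_i-e_j)\ge z(e_i).$$
Adding these shows that Lemma 5 applies to the pairs $(e_i,\pi_i)$.

Suppose next that samples $i<j$ both lie below $X$. Let $\ell_j$ be the affine piece chosen in Step 2. Then
$$(z-\ell_j)(e'_j)\ge(z-\ell_j)(e_j)\ge\epsilon/4,\qquad (z-\ell_j)(e'_i)\le0.$$
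Together with the optimality of $e'_i$ for $y_i$, this gives
$$z(e'_j)-z(e'_i)-y_j\cdot(e'_j-e'_i)\ge\epsilon/4,\qquad z(e'_i)-z(e'_j)-y_i\cdot(e'_i-e'_j)\ge0.$$
So Lemma 5 also applies to the pairs $(e'_i,y_i)$. Lemma 6 completes the proof. (Q.E.D.)

**Theorem 2**

Suppose that $\mu$ has a density $f$ with $1/\kappa\le f\le\kappa$ on $S$. For every $0<\delta\le\epsilon$, the expected number of iterations is at most

$$C\,T(\delta)\,\log\Big(2+\frac{\log(1/\delta)}{\log(2\epsilon/\delta)}\Big),$$

where $C$ depends only on $k$ and $\kappa$. In particular, the expected number of solves is at most

$$C\min\big\{\,T(\epsilon)\log\log(4/\epsilon),\ \ T(\epsilon^2)\,\big\}.$$

**Proof**

Choose a model attaining $T(\delta)$. It satisfies (1), because $f\ge1/\kappa$. Let $X=X_1\cup X_2$, with $X_1,X_2$ from Lemmas 3 and 4. Then $\omega(X)\le\epsilon/2$, because $f\le\kappa$.

A sample with $t>z(e)$ lies below 1 and below every earlier tangent. By Lemma 4, at most $CT(\delta)\Lambda$ such samples lie outside $X$.

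A sample with $t\le z(e)$ lies in $K$, strictly above the affine piece $\ell$ chosen in Step 2. It therefore belongs to the cap
$$\{(\hat e,\hat t)\in K:\hat t\ge\ell(\hat e)\}=D(h,\sigma),\qquad h=(-y,1),\quad\sigma=z(e')-\ell(e')>0.$$
Step 4 finds an apex $(e',z(e'))$ of this cap. Every earlier apex lies on or below the graph of $\ell$, since $\ell\ge\underline z$. These caps therefore form a chain. If the sample is outside $X$, its cap is not contained in $X_1$. By Lemma 3, this happens at most $CT(\delta)\Lambda$ times.

Lemma 6 now gives the first assertion. For $\delta=\epsilon$ we have $\Lambda=\log\log(4/\epsilon)$, and for $\delta=\epsilon^2$ we have $\Lambda\le2$. (Q.E.D.)

No Lipschitz constant or modulus of continuity enters Theorem 2. For a fixed program the bound stays below $CT(0)$ as $\epsilon\to0$.

## Comparison with Other Algorithms

The difference from box splitting is already visible for $z=\min(e_1,e_2)$ with the uniform distribution. Here $T(0)=2$, so our expected cost is bounded as $\epsilon\to0$.

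On a square of side $a$ along the diagonal, the Edmundson–Madansky interpolant has integrated error $a^3/12$. The interpolant of a box containing the square is no better there, since it is bilinear and at most $z$ at the corners of the square. A partition into $R$ boxes gives at most $R$ such squares, with sides summing to one. Its error is at least $1/(12R^2)$. Every box partition with these bounds therefore needs at least $(12\epsilon)^{-1/2}$ boxes.

We now allow arbitrary methods. A *sound method* knows $\mu$, $\epsilon$ and our scaling. It learns about the program only through solves:

- A solve of (P) at a point of $S$ returns $z(e)$ and the $k$ prices.
- A solve of (P$_y$) returns a maximizer $e$ and $z(e)$.

The method must report an interval of length less than $\epsilon$ containing $Ez(\tilde e)$. This must hold for every program, every choice of optimal solutions, and every outcome of its own random choices.

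For a given program, let $N(\epsilon)$ be the least number of solves in any completed run of any sound method. The method may be designed for that very program.

**Theorem 3**

We have $T(\epsilon)\le C_k(N(\epsilon)+1)^{\lceil k/2\rceil}$. Under the density assumption of Theorem 2, the algorithm therefore uses on average at most

$$C\,(N(\epsilon)+1)^{\lceil k/2\rceil}\log\log(4/\epsilon)$$

solves. For $k\le2$ the exponent is one.

**Proof**

Take a run with $N=N(\epsilon)$ solves. Let $e_1,\dots,e_{N+2}$ be the points at which it learned $z$, together with $(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. Define
$$\hat z(e)=\max\Big\{\sum_i\lambda_iz(e_i):\ \sum_i\lambda_ie_i\le e,\ \sum_i\lambda_i=1,\ \lambda\ge0\Big\}.$$

This is the value of a program of type (P). We have $\hat z\le z$, with equality at every $e_i$. All answers in the run are thus valid for $\hat z$ as well. Soundness gives $E(z(\tilde e)-\hat z(\tilde e))<\epsilon$.

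Let $g$ be the smallest concave function agreeing with $z$ at all corners of the boxes $[e_i,\mathbf 1]$. By monotonicity of $z$, we have $g\ge z(e_i)$ on the $i$th box. Any $e\in S$ with $e\ge\sum\lambda_ie_i$ can be written as $\sum\lambda_i\hat e_i$ with $\hat e_i\in[e_i,\mathbf 1]$. Hence $g\ge\hat z$ on $S$.

The region between height $-1$ and the graph of $g$ is a polytope in $\mathbb R^{k+1}$ with at most $2^k(N+3)$ vertices. We use the upper bound theorem [17] in its usual form after pulling the vertices. It says that the boundary of a $d$-polytope with $m$ vertices has a triangulation on those vertices with $O(m^{\lfloor d/2\rfloor})$ simplices. Projecting the top faces makes $g$ a model with at most $C_k(N+1)^{\lceil k/2\rceil}$ simplices. (Q.E.D.)

The next theorem concerns methods that solve only (P), as the method of [1] does. It is an analogue, for the mean error, of the lower bound in [11].

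**Theorem 4**

Let $k\ge2$ and let $\mu$ be uniform. There are arbitrarily small $\epsilon$ with the following property. For every sound method that solves only (P), some program with $T(\epsilon)\le C_k$ requires at least $c\log\log(1/\epsilon)$ solves on average.

**Proof**

It suffices to take $k=2$, since idle coordinates may be added. Let $n$ be large, $M=96n$ and $\epsilon=M^{-n}$. For $1\le s,t\le n$ put
$$\phi_s(x)=\min_{1\le i\le s}\Big(\frac{i-1}{4n}+M^{n-i}x\Big),\qquad z_{s,t}(e)=\min\{1,\ \phi_s(e_1)+\phi_t(e_2)\}.$$
These functions are concave, nondecreasing, piecewise linear and correctly scaled. They are therefore values of programs of type (P).

With $w(e)=M^{n-s}e_1+M^{n-t}e_2$, we have
$$\min(1,w)\le z_{s,t}\le\min(1,w+\tfrac12).$$
Integration gives

$$\tfrac1{48}M^{s+t-2n}\le E(1-z_{s,t})\le\tfrac16M^{s+t-2n}. \tag{7}$$

When $s+t=n$, the function $\min(1,w)$ is a model with four triangles and mean error less than $\epsilon$. So $T(\epsilon)\le4$. Also by (7), the means of $z_{s,n-s}$ and $z_{s+1,n-s}$ differ by more than $\epsilon$.

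Consider a solve at $e$. Let $i$ be the least index in $\{1,\dots,n\}$ with $M^{n-i}e_1\le1$, and define $j$ likewise from $e_2$. If $s<i$, then $\phi_s>1$ near $e_1$. If $s>i$, then $\phi_s=\phi_{i+1}$ near $e_1$, because $1/M<1/(4n)$. Thus near $e$ the function $z_{s,t}$ depends only on the signs of $s-i$ and $t-j$, with zero counted as a sign. The same is true of the answer, if the solver returns the price vector of least norm.

Fix the random choices of the method. Starting with $I=\{1,\dots,n-1\}$, maintain an interval $I$ such that all the programs $z_{s,n-s'}$ with $s,s'\in I$ have given identical answers. Each solve divides $I$, according to the signs of $s-i$ and $n-s-j$, into at most five intervals with this property. While $I$ contains two elements, the method cannot stop.

Consequently at most $5^m$ of the $n-1$ programs $z_{s,n-s}$ are finished within $m$ solves. Their average cost is at least $c\log n$. Averaging over the random choices gives one program with at least this expected cost. Finally, $\log\log(1/\epsilon)=O(\log n)$. (Q.E.D.)

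## Conclusion

For a fixed number of random right hand sides with a density bounded above and below, the mean optimal value can be certified with an expected number of solves nearly proportional to the size of the best concave interpolant. The overhead is $O(\log\log(1/\epsilon))$ in every fixed dimension. With two random right hand sides, the same overhead holds against every sound method on every program.

Two questions remain open. Theorem 4 does not cover methods that also solve (P$_y$), so we have not shown that the factor $\log\log(1/\epsilon)$ is necessary for them. For $k\ge3$, our comparison with arbitrary methods, including arbitrary partitions, is only polynomial, and we do not know whether the exponent in Theorem 3 can be lowered. The constants in the proofs grow rapidly with $k$ and $\kappa$, and the algorithm has not been tested numerically.
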